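\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cG}{\mathscr{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\tS}{\tilde{\mathcal{S}}}
\newcommand{\tnu}{\tilde{\nu}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Infrequent Communication in\\ Decentralized Sequential Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A change in the distribution of $K$ independent sensor streams is to be detected at a fusion center that hears from each sensor about once every $r$ observations. For the D-CUSUM rule of Fellouris and Moustakides, the known bound on the loss relative to the centralized CUSUM test is linear in $r$. In discrete time it also diverges as false alarms become rare, unless the message alphabet grows. A rule is constructed here whose messages are pulses without content, and whose loss is at most a constant times $K\sqrt r$ at every false alarm rate. The smallest possible loss is then identified. For $K\ge2$, as the false alarm rate goes to $0$ and then $r\to\infty$, it equals $(\kappa+o(1))\sqrt r\sum_k\sigma_k$. Here $\sigma_k^2$ is the post-change variance of the log-likelihood ratio at sensor $k$, and $\kappa\in[2/3,\,2\sqrt2/3]$ is a universal constant defined by a Brownian stopping problem. Pulses attain this value, and messages of unlimited length cannot improve on it. Both results also hold for Brownian observations in continuous time.
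\end{abstract}

\section{Introduction}

Consider a network of sensors whose observations all change distribution at the same unknown moment. A fusion center has to announce the change quickly, without raising many false alarms. If it sees all the data, the CUSUM test of Page \cite{page} is optimal under the criterion of Lorden \cite{lorden71}, as shown by Moustakides \cite{moust}. If transmissions are expensive, it sees only short and infrequent messages, and one would like to know how much additional delay this causes.

Mei \cite{mei} showed that the additional delay can be made negligible compared with the delay itself. Fellouris and Moustakides \cite{fm} asked for more, namely that it stay bounded as the false alarm period $\gamma$ grows. This is called second-order asymptotic optimality. Their rule, D-CUSUM, has this property with one-bit messages when the log-likelihood ratios have continuous paths. In discrete time, their main theorem gives it only when the number of bits per message tends to infinity with $\gamma$. In both cases the bound contains a term of order $Kr$, where $K$ is the number of sensors and $r$ the mean time between two messages of a sensor.

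We improve this theorem in three ways. First, we remove the dependence on $\gamma$, using messages that have no content at all. Second, we replace $Kr$ by $K\sqrt r$. These two statements form Theorem~\ref{th1}, which is non-asymptotic and needs fewer assumptions than the result in \cite{fm}. Third, we show in Theorem~\ref{th2} that, for rare false alarms and large $r$, the smallest loss of any decentralized rule is asymptotic to
\[
\kappa\,\sqrt r\,(\sigma_1+\dots+\sigma_K),
\]
with a constant $\kappa$ that does not depend on the model. The lower bound allows messages of unlimited length and communication schemes that depend on $\gamma$. To our knowledge, neither second-order optimality with a fixed alphabet for general i.i.d.\ observations nor a sharp converse was available for this problem.

Section 2 states the problem and reviews the closest earlier work. Section 3 defines the new rule and gives the two theorems, and Section 4 discusses their scope. The proofs of the lemmas and of the lower bound are in Appendices A--E.

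\section{Sequential Change Detection}

Sensor $k$, $1\le k\le K$, observes $\xi^k_1,\xi^k_2,\dots$, with values in a Polish space. All observations are independent. Under $\Pro_\tau$, those of sensor $k$ have one law up to time $\tau\in\{0,1,\dots,\infty\}$ and a different, equivalent law afterwards. We write $\{\cF^k_t\}$ and $\{\cF_t\}$ for the local and global filtrations, $u^k_t$ for the log-likelihood ratio of $\Pro_0$ against $\Pro_\infty$ on $\cF^k_t$, and $u_t:=\sum_ku^k_t$. We assume that
\[
I_0^k:=\E_0[u_1^k],\qquad I_\infty^k:=\E_\infty[-u_1^k],\qquad \sigma_k^2:=\mathrm{Var}_0(u_1^k)
\]
are finite; they are automatically positive. Set $I_0:=\sum_kI_0^k$ and $I_\infty:=\sum_kI_\infty^k$.

To give a meaning to bounds that are uniform in $K$, we take each sensor's pair of laws from a fixed finite list. The letter $C$ denotes constants that may change from line to line. Unless stated otherwise, they depend only on this list and on the accuracy parameter $\eps$ introduced below.

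Two classical facts are used throughout. By \emph{Lorden's inequality} \cite{lorden70}, a random walk with step $X$, $\E X>0$, has mean overshoot at most $\E[(X^+)^2]/\E X$ over any positive level. By \emph{Ville's inequality}, a nonnegative martingale with mean one ever reaches $e^x$ with probability at most $e^{-x}$. In particular,
\begin{equation}\label{draw}
\E_0\Bigl[-\inf_{t\ge0}u_t\Bigr]\le1 .
\end{equation}

\subsection{The centralized setup}

As in \cite{fm}, we measure time in units of Kullback--Leibler information. The delay of a stopping time $T$ and the false alarm constraint are
\begin{equation}\label{crit}
\cJ[T]:=I_0\,\sup_{\tau\ge0}\operatorname{ess\,sup}\E_\tau[(T-\tau)^+\,|\,\cF_\tau],
\qquad I_\infty\E_\infty[T]\ge\gamma .
\end{equation}
Let $\cJ_\gamma$ be the infimum of $\cJ[T]$ over all $\{\cF_t\}$-stopping times that satisfy the constraint. This is the performance of the centralized CUSUM test that meets the constraint with equality \cite{moust}. That test stops when $y_t:=u_t-\min_{0\le s<t}u_s$ crosses a threshold. We call $\cJ[T]-\cJ_\gamma$ the \emph{loss} of $T$. The next lemma is a version of \cite[Lemma 1]{fm}.

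\begin{lemma}\label{central}
For every $\gamma>0$ we have $-C\le\cJ_\gamma-\log^+(\gamma/I_\infty)\le CK$.
\end{lemma}

\begin{proof}
See Appendix \ref{appA}.
\end{proof}

\subsection{The decentralized setup}

In a \emph{communication scheme}, sensor $k$ transmits at a strictly increasing sequence of $\{\cF^k_t\}$-stopping times, and each message is a function of its own observations so far. There is no feedback, and the sensors do not hear each other. A \emph{decentralized rule} is a stopping time of the filtration generated by the times and contents of the messages of the $K$ sensors. If all contents are identical, we speak of a \emph{pulse scheme}.

Let $m^k_t$ count the messages of sensor $k$ up to time $t$. A scheme has \emph{period} $r\ge1$ and \emph{allowance} $c<\infty$ if, for all $k,t,n$,
\begin{equation}\label{rate}
\E_\infty[m^k_n]\le\frac nr+c,\qquad \E_0[m^k_{t+n}-m^k_t\,|\,\cF_t]\le\frac nr+c .
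\end{equation}
Thus the rate is at most $1/r$ both before and after the change. Like Lorden's criterion, the second condition is imposed for every history. It prevents a sensor from saving up an unlimited number of messages for a moment of its choice.

\subsubsection{D-CUSUM}

In the scheme of \cite{fm}, a sensor transmits when the increment of $u^k$ since its last message leaves an interval whose endpoints are of order $\pm\Delta$. The message takes one of $2d$ values and describes the side of exit and the overshoot. The message times form a renewal process whose mean spacing is of order $\Delta$, so \eqref{rate} holds with $r=\Theta(\Delta)$ by Lorden's inequality. Assuming positive densities and finite second moments under both laws, Theorem 2 of \cite{fm} bounds the loss by
\begin{equation}\label{old}
\frac{\theta}{\Theta(\Delta)}\,\log\gamma+K\,\Theta(\Delta),
\end{equation}
where $\theta>0$ measures the quantization error and tends to $0$ as $d\to\infty$. For fixed $d$ and $K$, the best choice of $\Delta$ makes \eqref{old} of order $\sqrt{\log\gamma}$.

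\subsubsection{Related schemes}

The first term in \eqref{old} comes from accumulated overshoots, and several remedies have been proposed. In sequential testing, Yilmaz, Moustakides and Wang \cite{ymw} quantize the overshoot at random, and Yilmaz and Wang \cite{yw} encode it in the position of a pulse. They obtain second-order optimality when the number of bits, respectively the time resolution, tends to infinity. In change detection, Li and Wang \cite{lw} carry each overshoot into the next sampling interval and let the fusion center broadcast resets; see also \cite{kw}. We know of no bound on the loss of these last schemes under \eqref{crit}. One difficulty is that an unfavorable history can leave a sensor with an arbitrarily large unreported amount at the time of the change.

Our rule borrows the carrying of remainders from \cite{lw} and pulse position modulation from \cite{yw}. As in \cite{mei,bv}, a sensor is silent while its local CUSUM statistic is small. Fellouris and Tartakovsky \cite{ft} control errors by keeping each report below the running maximum of the local log-likelihood ratio, and we use a discounted form of this idea. Triggering messages by the deviation from a predicted path is standard in remote estimation \cite{spu,gk}.

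\section{P-CUSUM}

We begin with the idea behind the rule, which we call P-CUSUM (P for pulse). After the change, $u^k$ grows at the known rate $I_0^k$. A sensor therefore needs to report only deviations from this trend, and over $r$ steps these are of order $\sqrt r$. Between messages, its silence guarantees a \emph{lower} bound on $u^k$. Lower bounds are what the fusion center needs, because overestimating $u^k$ by $x$ can multiply the false alarm rate by $e^x$. The loss should then be the average distance between $u^k$ and its lower bound, summed over the sensors. We first minimize this distance for Brownian motion.

\subsection{A Brownian stopping problem}

Let $W$ be a standard Brownian motion. Consider a bounded, possibly randomized, stopping time $\zeta$ with $\E\zeta>0$, and a bounded deterministic function $b$ with finitely many discontinuities. Call the pair \emph{admissible} if almost surely $W_t\ge b(t)$ for all $t<\zeta$. Define
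\begin{equation}\label{kappa}
\kappa:=\inf_{(\zeta,b)\text{ admissible}}\ \frac{\E\int_0^\zeta(W_t-b(t))\,dt}{(\E\zeta)^{3/2}} .
\end{equation}
The ratio is invariant under Brownian scaling.

\begin{lemma}\label{kbounds}
We have $2/3\le\kappa\le2\sqrt2/3$.
\end{lemma}

\begin{lemma}\label{design}
For each $\eps\in(0,1)$ there is a constant $B$ with the following property. For arbitrarily small $\delta>0$ there are an integer $n_*\le B/\delta$, numbers $b_0=0$ and $b_1,\dots,b_{n_*}\in[-B,B]$, and finite unions of intervals $U_j\subset[b_j,B]$ with $U_{n_*}=\emptyset$, such that $\zeta:=\min\{j\ge1:W_{j\delta}\notin U_j\}$ satisfies
\[
\delta\,\E\zeta=1,\qquad \delta\,\E\sum_{0\le j<\zeta}(W_{j\delta}-b_j)\le\kappa+\eps .
\]
\end{lemma}

\begin{proof}
Both lemmas are proved in Appendix \ref{appB}.
\end{proof}

\subsection{Discrete-time setup}

We first construct a rule with a finite alphabet and convert it to pulses afterwards. Fix $\eps\in(0,1)$ and a design from Lemma \ref{design}, with $\delta$ to be specified in Lemma \ref{comm}. Let $\beta$ be half of the smallest value of $I_0^k$ in the list of laws. We describe one sensor and drop the index $k$, writing $I$ for $I_0^k$. Set
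\[
x_t:=u_t-u_{t-1}-I,\quad \lambda:=\sigma\sqrt{(1+\eps)r},\quad h:=\eps\lambda,\quad \ell:=\lceil\delta(1+\eps)r\rceil .
\]
We take $r$ so large that $h\ge I+1$ and $\E_0\min\{u_1,I+h\}\ge I/2$.

\medskip\noindent\emph{Fast fluctuations.}
Time is divided into blocks of length $\ell$. Start with $e_0=R_0=0$. At time $t$, put $A_t:=0$ if $|e_{t-1}+x_t|<h$, and otherwise let $A_t$ be a nearest integer to $(e_{t-1}+x_t)/h$. The remainder $e_{t-1}+x_t-hA_t$ lies in $(-h,h)$. If $t=j\ell$, add it to $R_{j-1}$ to obtain $R_j$, and put $e_t:=0$. At all other times the remainder becomes $e_t$. Under $\Pro_0$, the sequence $\{R_j\}$ is a random walk. Moreover,
\begin{equation}\label{decomp}
u_t=It+h\sum_{s\le t}A_s+R_{\lfloor t/\ell\rfloor}+e_t,\qquad |hA_t-x_t|<2h .
\end{equation}

\medskip\noindent\emph{Slow fluctuations.}
The walk $\{R_j\}$ is cut into \emph{cycles}, the first of which begins at index $0$. A cycle that began at index $i$ ends, and the next one begins, at the first $j>i$ with $(R_j-R_i)/\lambda\notin U_{j-i}$. At time $t$, let $j=\lfloor t/\ell\rfloor$, let $i\le j$ be the latest beginning of a cycle, and put
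\begin{align*}
v_t&:=It+h\sum_{s\le t}A_s+h\lfloor R_i/h\rfloor+\lambda b_{j-i}-h,\\
g_t&:=R_j-R_i-\lambda b_{j-i}+3h .
\end{align*}
By \eqref{decomp},
\begin{equation}\label{gap}
0\le u_t-v_t\le g_t\le(2B+3)\lambda .
\end{equation}
These quantities are computed at all times, whether or not the sensor is transmitting.

\medskip\noindent\emph{Episodes.}
The sensor falls asleep at time $0$. Having fallen asleep at time $s_0$, it wakes at the first time $\rho$ with $u_\rho-\min_{s_0\le s\le\rho}u_s\ge2\log r$. It falls asleep again at the first $t>\rho$ with $u_t-u_\rho<\beta(t-\rho)$. The interval $[\rho,t)$ is an \emph{episode}. Let $\rho_t$ be the start of the episode that contains $t$, and put $\rho_t:=t$ if the sensor is asleep.

Within an episode, the unbounded integers $A_t$ are reported in installments. Put $Q_\rho=z_\rho=0$. For $t>\rho$, let $z_t$ be the projection of $Q_{t-1}+A_t$ on $[-3,3]$, and let $Q_t:=Q_{t-1}+A_t-z_t$. The \emph{report} of the sensor is
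\[
\tilde u_t:=v_t-v_\rho-hQ_t-h\lceil(u_\rho-v_\rho)/h\rceil,\qquad \rho=\rho_t,
\]
during an episode, and $\tilde u_t:=0$ during sleep.

By \eqref{decomp} we have $\pm hQ_t\le(\pm hQ_{t-1}\pm x_t-h)^+$, and therefore $\pm hQ_t\le\max_{\rho\le s\le t}\sum_{s<i\le t}(\pm x_i-h)$. Together with \eqref{gap}, this gives the two inequalities on which the analysis rests:
\begin{align}
\tilde u_t&\le\max_{\rho_t\le s\le t}\,[u_s-u_{\rho_t}-(t-s)],\label{upper}\\
\tilde u_t&\ge\min_{\rho_t\le s\le t}\,[u_s-u_{\rho_t}+(I+h)(t-s)]-g_t-h .\label{lower}
\end{align}
Both hold trivially during sleep.

\medskip\noindent\emph{Messages.}
The sensor transmits when it wakes and when it falls asleep. Within an episode, it also transmits when a cycle ends or $z_t\ne z_{t-1}$. A message states whether the sensor is awake. If so, it also gives $z_t$, the age $j-i$ of the current cycle, the integer $\lceil(u_t-v_t)/h\rceil$, and the jump of $\lfloor R_i/h\rfloor$ at time $t$. The last two are at most $2B/\eps+4$ in absolute value. Hence the number $M$ of possible messages depends only on $\eps$ and the design. Since $\sum_{\rho<s\le t}A_s-Q_t=\sum_{\rho<s\le t}z_s$, the fusion center can compute $\rho_t$ and $\tilde u_t$ at every time $t$.

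\medskip\noindent\emph{Fusion.}
The alarm is raised at
\begin{equation}\label{rule}
\tS:=\inf\{t\ge1:\tilde y_t\ge\tnu\},\qquad
\tilde y_t:=\max_{0\le s\le t}\ \sum_{k=1}^K\bigl[\tilde u^k_t-\beta\,|\rho^k_t-s|\bigr].
\end{equation}
The maximum is attained at a median of $\rho_t^1,\dots,\rho_t^K$. So the fusion center adds the reports and subtracts a penalty for disagreement about when the change occurred.

The next three lemmas control the communication rate, the false alarms and the delay of this rule.

\begin{lemma}\label{comm}
The design can be chosen, depending only on $\eps$, so that for all large $r$ the scheme has period $r$ and allowance $C$. Moreover, for every $k$, $n$ and finite stopping time $\vartheta$,
\begin{equation}\label{avgap}
\E_0\Bigl[\sum_{t=\vartheta+1}^{\vartheta+n}g^k_t\,\Big|\,\cF_\vartheta\Bigr]\le(\kappa+5\eps)\lambda_k\,n+Cr^{3/2}.
\end{equation}
\end{lemma}

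\begin{lemma}\label{false}
Let $C_0:=\frac{1+e^{-\beta}}{(1-e^{-\beta})(1-e^{-1})}$ and $\tnu:=\log^+(2\gamma/I_\infty)+K\log C_0$. Then $I_\infty\E_\infty[\tS]\ge\gamma$.
\end{lemma}

\begin{proof}
Both lemmas are proved in Appendix \ref{appC}.
\end{proof}

\begin{lemma}\label{delay}
There is an $r_0$, independent of $K$, such that $\cJ[\tS]\le\tnu+CK\sqrt r$ for all $r\ge r_0$ and $\tnu>0$. If $K\ge2$ is fixed and $r$ is large enough, then also
\[
\limsup_{\tnu\to\infty}\,\bigl(\cJ[\tS]-\tnu\bigr)\le(\kappa+8\eps)\sum_{k=1}^K\lambda_k .
\]
\end{lemma}

\begin{proof}
See Appendix \ref{appD}.
\end{proof}

It remains to remove the contents of the messages. Group the observations into \emph{frames} of $M$ consecutive instants. Treat each frame as one observation, and run the rule above on frames with period $r/M$. If message number $a\in\{1,\dots,M\}$ is due at the end of a frame, the sensor sends a single pulse at the $a$th instant of the next frame. The fusion center thus runs \eqref{rule} one frame late. This is P-CUSUM. Its alarm time is $\hat{\mathcal S}:=M(\tS+1)$, where $\tS$ is counted in frames. Only the threshold depends on $\gamma$, and no time resolution finer than the sampling interval is needed.

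\begin{theorem}\label{th1}
There is a constant $C$, depending only on the list of laws, with the following property. For every $K\ge1$ and $r\ge1$ there is a pulse scheme with period $r$ and allowance $C$ for which P-CUSUM satisfies the false alarm constraint and
\[
\cJ[\hat{\mathcal S}]-\cJ_\gamma\le C\,K\sqrt r\qquad\text{for every }\gamma>0 .
\]
\end{theorem}

\begin{proof}
Take $\eps=1/2$. We may assume that $r$ is large, because \eqref{rate} remains true when $r$ is decreased. Passing to frames multiplies $I_0^k$, $I_\infty^k$ and $\sigma_k^2$ by $M$, and so leaves $\lambda_k$ unchanged. Since $M$ does not depend on the laws, Lemmas \ref{comm}--\ref{delay} apply to the framed model.

Among the pulses of a sensor in $(t,t+n]$, at most two come from frames with index at most $\lceil t/M\rceil$. The others come from the next $\lfloor n/M\rfloor$ frames. Hence \eqref{rate} holds, with the allowance increased by $2$. The false alarm constraint follows from Lemma \ref{false}, since $\hat{\mathcal S}\ge M\tS$. Finally,
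\[
(\hat{\mathcal S}-\tau)^+\le M(\tS-\lceil\tau/M\rceil)^++2M .
\]
Conditioning on $\cF_{M\lceil\tau/M\rceil}$ and using Lemmas \ref{central} and \ref{false}, we obtain
\begin{equation}\label{frames}
\cJ[\hat{\mathcal S}]-\cJ_\gamma\le\cJ[\tS]+2MI_0-\cJ_\gamma\le\cJ[\tS]-\tnu+CK,
\end{equation}
where $\cJ[\tS]$ and $\tnu$ refer to the framed model. Lemma \ref{delay} completes the proof.
\end{proof}

In comparison with \eqref{old}, the term in $\log\gamma$ has disappeared and $Kr$ has become $K\sqrt r$. So P-CUSUM is second-order asymptotically optimal at every fixed communication rate. It is first-order asymptotically optimal, meaning $\cJ[\hat{\mathcal S}]/\cJ_\gamma\to1$, whenever $K\sqrt r=o(\log\gamma)$. The corresponding condition in \cite{fm} is $Kr=o(\log\gamma)$.

The next theorem shows that the square root cannot be improved, and gives its coefficient.

\begin{theorem}\label{th2}
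Fix $K\ge2$ sensors and $\eps'>0$. There are $r_0$ and $c_0$ such that the following hold for every $r\ge r_0$.

\smallskip\noindent
\textup{(i)} P-CUSUM can be designed with a pulse scheme of period $r$ and allowance $c_0$ so that
\[
\limsup_{\gamma\to\infty}\,\bigl(\cJ[\hat{\mathcal S}]-\cJ_\gamma\bigr)\le(\kappa+\eps')\sqrt r\,\sum_{k=1}^K\sigma_k .
\]
\textup{(ii)} Let $c<\infty$. For each $\gamma$, let $T_\gamma$ be a decentralized rule that satisfies the false alarm constraint and whose scheme has period $r$ and allowance $c$. The scheme may depend on $\gamma$ and use arbitrary messages. Then
\[
\liminf_{\gamma\to\infty}\,\bigl(\cJ[T_\gamma]-\cJ_\gamma\bigr)\ge(\kappa-\eps')\sqrt r\,\sum_{k=1}^K\sigma_k .
\]
\end{theorem}

\begin{proof}
For (i), choose $\eps$ with $(\kappa+8\eps)\sqrt{1+\eps}<\kappa+\eps'$. The argument leading to \eqref{frames} holds for this $\eps$, and the claim follows from the second part of Lemma \ref{delay}. Part (ii) is proved in Appendix \ref{appE}.
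\end{proof}

The condition $K\ge2$ is necessary, since a single sensor can run the CUSUM test itself and signal its alarm. With two or more sensors, none of them can predict when the total evidence will reach the threshold. Each must then keep its lower bound accurate throughout a long interval. Lemma \ref{average} makes this precise, and it is used in both parts of the theorem.

\subsection{Continuous-time setup}

Suppose now that the sensors observe independent Brownian motions whose drifts change from $0$ to $\mu_k\ne0$, so that $I_0^k=\mu_k^2/2$ and $\sigma_k=|\mu_k|$. In this case Theorem 1 of \cite{fm} bounds the loss of D-CUSUM by $4K\Delta_{\max}$, where $\Delta_{\max}$ is the largest local threshold. This is again of order $Kr$.

Theorems \ref{th1} and \ref{th2} hold here as stated, with real times in \eqref{crit} and \eqref{rate}. To see this, regard the path of increments over each unit interval as one observation. A continuous-time rule becomes a discrete-time rule if its alarm and its messages are postponed to the next integer, and the messages of each sensor are merged and labeled with their original times. Conversely, a discrete-time rule is a continuous-time rule whose allowance is larger by at most $1$. Each conversion preserves the false alarm constraint and increases $\cJ$ by at most $I_0$. The same holds for centralized rules. So each conversion increases the loss by at most $2I_0$, which affects neither theorem.

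\section{Conclusions}

Second-order asymptotic optimality in decentralized change detection does not require a growing alphabet. Pulses sent at any fixed rate $1/r$ give a loss of order at most $K\sqrt r$, uniformly in the false alarm rate. For rare false alarms and large $r$, the optimal loss is asymptotic to $\kappa\sqrt r\sum_k\sigma_k$, whatever the length of the messages.

The improvement has a cost in implementation. P-CUSUM needs a common clock, and each sensor keeps a fixed number of running variables across transmissions, whereas a D-CUSUM sensor restarts after every message. We have not optimized the constants and make no claim about performance at small $r$. The lower bound relies on the absence of feedback and on the conditional form of \eqref{rate}. Finally, \eqref{kappa} characterizes $\kappa$, but we have no closed form for it; Lemma \ref{kbounds} determines it within a factor of $\sqrt2$.

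\appendix

\section{}\label{appA}

Let $T$ satisfy the false alarm constraint. Truncating $T$ does not increase $\cJ[T]$. For lower bounds we may therefore assume that $T\ge1$ is bounded and $I_\infty\E_\infty[T]\ge\gamma/2$. The following lemma randomizes the change time with the weights of Moustakides \cite{moust}.

\begin{lemma}\label{prior}
For such a $T$ there are a number $L\ge\log(\gamma/I_\infty)-C$ and a joint law $\Pro_*$ of a change time $\tau<T$ and the observations, with the following properties. Given $\tau$ and $\cF_\tau$, the later observations are independent and follow the post-change laws. Moreover,
\begin{equation}\label{conc}
\E_*|u_T-u_\tau-L|\le\cJ[T]-L+4,
\end{equation}
and for every bounded $\cF_T$-measurable $\Psi$,
\begin{equation}\label{var}
\E_*\Psi\le\cJ[T]-L+1+\log\E_\infty e^\Psi .
\end{equation}
\end{lemma}

\begin{proof}
Put $\pi_0:=1$ and $\pi_s:=(1-e^{y_s})^+$ for $s\ge1$. Then $\pi_se^{-u_s}$ is the increment at time $s$ of $\max_{j\le s}e^{-u_j}$, so $\sum_{s<t}\pi_se^{u_t-u_s}=e^{y_t}$. Define
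\[
e^L:=\E_\infty\sum_{s<T}\pi_s,\qquad
\Pro_*(\tau=s,\,d\omega):=e^{-L}\pi_s\mathbf 1_{\{T>s\}}\,\Pro_s(d\omega).
\]
The stated conditional law is clear, and on $\cF_T$ we have $d\Pro_*/d\Pro_\infty=e^{y_T-L}$.

Wald's identity gives $\E_*[u_T-u_\tau]\le\cJ[T]$. If $\pi_s>0$, then $u$ is at its running minimum at time $s$. Hence $y_T-(u_T-u_\tau)$ is nonnegative and, by \eqref{draw}, has mean at most $1$. Jensen's inequality applied to $\E_*e^{\Psi+L-y_T}=\E_\infty e^\Psi$ now yields \eqref{var}. Also $\E_*(L-y_T)^+\le\E_*e^{L-y_T}=1$. So $\E_*|y_T-L|\le\cJ[T]-L+3$, which gives \eqref{conc}.

To bound $L$, let $s_1<s_2<\cdots$ be the strict descending ladder epochs of $u$, and let $N:=\min\{n:s_n\ge T\}$. Since $\pi_{s_N}\le\pi_0$, Wald's identity gives
\[
e^L\ge\E_\infty[N]\,\E_\infty[\pi_{s_1}],\qquad \E_\infty[T]\le\E_\infty[N]\,\E_\infty[s_1].
\]
Let $\chi:=\E_\infty e^{u_1/2}\le\E_\infty e^{u_1^1/2}<1$. Then $\E_\infty\pi_{s_1}\ge\E_\infty(1-e^{u_1})^+\ge1-\chi$, and $\E_\infty s_1\le\sum_{n\ge0}\Pro_\infty(u_n\ge0)\le(1-\chi)^{-1}$. Therefore $e^L\ge(1-\chi)^2\E_\infty[T]$.
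\end{proof}

\begin{proof}[Proof of Lemma \ref{central}]
The lower bound follows from \eqref{var} with $\Psi=0$ and from $\cJ_\gamma\ge0$. For the upper bound, take the CUSUM test with threshold $\nu=1+\log^+(\gamma/I_\infty)$. Its mean time to a false alarm is at least $e^\nu$ \cite{lorden71}. It stops no later than the first $t>\tau$ with $u_t-u_\tau\ge\nu$. By Lorden's inequality, its delay $\cJ$ is at most $\nu+\E_0[u_1^2]/I_0\le\nu+CK$.
\end{proof}

\section{}\label{appB}

\begin{proof}[Proof of Lemma \ref{kbounds}]
Let $\zeta$ be the exit time of $W$ from $(-1,2)$ and let $b\equiv-1$. Then $\E\zeta=2$ and $\E\int_0^\zeta(W_t+1)\,dt=\E[W_\zeta^3]/3+2=8/3$. Truncating $\zeta$ gives $\kappa\le2\sqrt2/3$.

For the lower bound we use a rearrangement argument of the kind introduced for tracking problems in \cite{hmy}. Write $p^*$ for the symmetric decreasing rearrangement of a nonnegative function $p$, and $\varphi_\delta$ for the $N(0,\delta)$ density. Riesz's inequality \cite[Theorem 3.7]{ll} states that $\int F\,(p*\varphi_\delta)\le\int F^*(p^**\varphi_\delta)$ for nonnegative $F$ and $p$.

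Let $(\zeta,b)$ be admissible, and let $p_t$ be the subprobability density of $W_t$ on $\{\zeta>t\}$. The integral of $x-b$ over a subset of $[b,\infty)$ of measure $m$ is at least $m^2/2=\int_{-m/2}^{m/2}2|x|\,dx$. Applying this to the level sets of $p_t$, we get
\begin{equation}\label{layer}
\int2|x|\,p_t^*(x)\,dx\le\E[W_t-b(t);\,\zeta>t].
\end{equation}
Put $a:=\sqrt{\E\zeta}$ and $f(x):=\frac13((a-|x|)^+)^2(a+2|x|)$. This function is symmetric decreasing, $f'$ is Lipschitz, and $f''/2\le2|x|-a$ almost everywhere. Hence
\[
f*\varphi_\delta(x)\le f(x)+\delta\,(2|x|-a+2\sqrt\delta).
\]
Let $\Phi(t):=\int fp_t^*=\sup\{\int Fp_t:F^*=f\}$. Since $p_{t+\delta}\le p_t*\varphi_\delta$, Riesz's inequality and \eqref{layer} give
\[
\Phi(t+\delta)\le\int(f*\varphi_\delta)\,p_t^*\le\Phi(t)+\delta\,\E[W_t-b(t)-a+2\sqrt\delta;\,\zeta>t].
\]
Sum over $t=\delta,2\delta,\dots$, use $0\le\Phi\le f(0)=a^3/3$, and let $\delta\to0$. By dominated convergence,
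\[
0\le\frac{a^3}3+\E\int_0^\zeta(W_t-b(t))\,dt-a^3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{design}]
Put $\kappa':=\kappa+\eps$ and take an admissible pair $(\zeta',b)$ whose ratio in \eqref{kappa} is below $\kappa'$. We may also stop when $W$ reaches a high level, and then rescale. So we can assume that $\E\zeta'=1$ and, for some $B'\ge1$, that $\zeta'\le B'$, $|b|\le B'$, and $W\le B'$ before $\zeta'$.

For $\delta<1$, put $b_0:=0$, $b_j:=b(j\delta)$ for $j\ge1$, and $n_*:=\lceil B'/\delta\rceil$. Consider the problem of minimizing
\[
\delta\,\E\sum_{0\le j<\zeta}\bigl(W_{j\delta}-b_j-\tfrac32\kappa'\bigr)
\]
over stopping indices $1\le\zeta\le n_*$ such that $W_{j\delta}\in[b_j,B']$ for $1\le j<\zeta$. The index $\max\{1,\lceil\zeta'/\delta\rceil\}$ is feasible. By dominated convergence, its value is below $-\kappa'/2$ for all small $\delta$. By backward induction, the minimum is attained by the first exit from some Borel sets $U_j\subset[b_j,B']$, with $U_{n_*}=\emptyset$. Approximating these sets in Lebesgue measure by finite unions of intervals keeps the value below $-\kappa'/2$.

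For the resulting rule, with $m:=\delta\E\zeta$,
\[
0\le\delta\,\E\sum_{j<\zeta}(W_{j\delta}-b_j)<\kappa'\bigl(\tfrac32m-\tfrac12\bigr)\le\kappa'm^{3/2}.
\]
In particular $m>1/3$. Dividing time by $m$ and space by $\sqrt m$ gives the required design, with mesh at most $3\delta$ and $B=3(B'+1)$.
\end{proof}

\section{}\label{appC}

\begin{proof}[Proof of Lemma \ref{comm}]
We drop the index $k$. Let $S_t:=x_1+\dots+x_t$ and $p:=\Pro_0(\max_{t\le\ell}|S_t|\ge h/2)$. By Donsker's theorem,
\begin{equation}\label{psmall}
\limsup_{r\to\infty}p\le2e^{-\eps^2/(8\delta)} .
\end{equation}
At the start of a block, and after each nonzero $A_t$, the remainder is at most $h/2$ in absolute value. From such a moment, another nonzero $A_t$ occurs in the same block with probability at most $p$. So a block contains on average at most $p/(1-p)$ nonzero values. Also, $R_j=S_{j\ell}$ for all $j\le n_*$, outside an event of probability at most $Bp/\delta$.

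The two random variables whose means appear in Lemma \ref{design} are almost everywhere continuous functions of $(W_{j\delta})_{j\le n_*}$, bounded by $B$ and $2B^2$. Moreover, $(S_{j\ell}/\lambda)_j$ converges in law to $(W_{j\delta})_j$ as $r\to\infty$. The right side of \eqref{psmall} is $o(\delta)$ as $\delta\to0$. We can therefore fix $\delta$, depending only on $\eps$, so that for all large $r$ the number $\zeta$ of blocks in the first cycle satisfies
\begin{equation}\label{choice}
\frac1{\E_0\zeta}+\frac{3p}{1-p}\le\delta(1+\eps),\qquad
\E_0\sum_{j<\zeta}(R_j-\lambda b_j)\le(\kappa+2\eps)\lambda\,\E_0\zeta .
\end{equation}

Under $\Pro_0$ the cycles are i.i.d., and each lasts at most $Cr$ instants. Those that begin in $(\vartheta,\vartheta+n]$ have total duration at most $n+Cr$. By Wald's identity, their conditional mean number is at most $(n+Cr)/(\ell\,\E_0\zeta)$. A second application of Wald's identity, with \eqref{choice}, bounds the mean sum of $g_t$ over these cycles by $(\kappa+5\eps)\lambda(n+Cr)$. The cycle in progress at $\vartheta$ contributes at most $Cr^{3/2}$. This proves \eqref{avgap}.

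Next we count the messages in $(t,t+n]$ under $\Pro_0$, given $\cF_t$. The cycle ends have just been counted. The mean number of nonzero $A_s$ is at most $1+(n/\ell+2)p/(1-p)$. While $A_s=0$, the value of $z_s$ changes at most twice within an episode. So the number of its changes is at most $2$ plus three times the number of nonzero $A_s$. Each new episode lasts forever with probability
\begin{equation}\label{forever}
p_0:=\Pro_0(u_j\ge\beta j\text{ for all }j)>0,
\end{equation}
so the sensor wakes or falls asleep at most $C$ times on average. By \eqref{choice}, the total is at most $n\delta(1+\eps)/\ell+C\le n/r+C$.

Under $\Pro_\infty$, Ville's inequality applied backwards from $t$ shows that the sensor wakes at time $t$ with probability at most $r^{-2}$. An episode lasts more than $j$ steps with probability at most $e^{-\beta j}$, and at most one message is sent per step. Hence $\E_\infty m_n\le Cn/r^2\le n/r$ for large $r$.
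\end{proof}

\begin{proof}[Proof of Lemma \ref{false}]
Fix $t$ and suppose that $\tilde y_t\ge\tnu$. By \eqref{upper}, there are integers $i_k\in\mathbb Z$, $j_k\ge0$ and $s$ such that $0\le s+i_k\le t-j_k$ for all $k$ and
\[
\sum_k\bigl(u^k_{t-j_k}-u^k_{s+i_k}\bigr)\ge\tnu+\sum_k(\beta|i_k|+j_k).
\]
Fix $(i_k,j_k)_{k\le K}$ and let $s$ decrease through its permitted range. Under $\Pro_\infty$, the exponential of the left side is a martingale with mean one, since each step multiplies it by an independent likelihood ratio. Ville's inequality and a sum over $(i_k,j_k)_{k\le K}$ give
\[
\Pro_\infty(\tilde y_t\ge\tnu)\le a:=C_0^Ke^{-\tnu}\le I_\infty/(2\gamma).
\]
Consequently $\E_\infty\tS\ge\sum_{n\ge0}(1-na)^+\ge1/(2a)\ge\gamma/I_\infty$.
\end{proof}

\section{}\label{appD}

We first show that, from the point of view of one sensor, the moment at which $u$ reaches a high level is spread evenly over a long interval. From now on $w:=\lceil r^{3/4}\rceil$. In the next lemma, constants may depend on $K$.

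\begin{lemma}\label{average}
Fix $K\ge2$ and a sensor $k$. Let $\vartheta:=2w+\inf\{t:u_t\ge L-r^{2/3}\}$, and let $n$ be a multiple of $w$. Let $f_0,f_1,\dots$ be $[0,1]$-valued functions of the observations of sensor $k$, and let $T$ be any finite random time. Then
\[
\E_0f_T\ge\frac1n\,\E_0\sum_{t=\vartheta+1}^{\vartheta+n}\ \min_{(t-3w)^+\le s\le t}f_s
-\frac{\E_0|u_T-L|}{r^{2/3}}-\alpha(r)-\eta_{r,n}(L).
\]
Here $\alpha(r)\to0$ as $r\to\infty$, and $\eta_{r,n}(L)\to0$ as $L\to\infty$ for fixed $r$ and $n$. Neither depends on $\{f_t\}$ or $T$.
\end{lemma}

\begin{proof}
We may assume that $L':=L-r^{2/3}>0$. Let $t(x)$ be the first time that $u_t\ge L'+x$, and put $t_j:=t(0)+jw$ and $F_t:=\min_{t\le s\le t+w}f_s$. If $|u_T-L|\le r^{2/3}$, then $t_0\le T\le t_1$ unless $\inf_{j>w}(u_{t_0+j}-u_{t_0})\le2r^{2/3}$. By the strong law of large numbers, the probability $\alpha_1(r)$ of this exception tends to $0$. Thus
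\begin{equation}\label{local}
\E_0f_T\ge\E_0F_{t_0}-r^{-2/3}\E_0|u_T-L|-\alpha_1(r).
\end{equation}

We now shift the level by applying Ornstein's coupling \cite{lindvall} to another sensor. Let $X_t$ be the log-likelihood ratio increments of a sensor $k'\ne k$, and let $X_t'$ be independent copies. Choose $B_0$ with $\Pro_0(0<|X_1-X_1'|\le B_0)>0$. The random walk with steps $(X_t-X_t')\mathbf 1_{\{|X_t-X_t'|\le B_0\}}$ is symmetric and nondegenerate. So for each $x\ge0$ it first enters $[x,\infty)$ at a finite time $\chi_x$, and it does so within $[x,x+B_0]$.

Form $u'$ from $u$ by replacing $X_t$ with $X_t'$ whenever $t\le\chi_x$ and $|X_t-X_t'|\le B_0$. By exchangeability of $(X_t,X_t')$, the pair $(\xi^k,u')$ has the same law as $(\xi^k,u)$. From time $\chi_x$ on, $u-u'$ is a constant in $[x,x+B_0]$. For $x\le I_0n$, the probability that $u$ or $u'$ reaches $L'$ by time $\chi_x$ is at most
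\[
\eta_{r,n}(L):=\Pro_0\Bigl(\max_{t\le\chi_{I_0n}}(u_t+B_0t)\ge L'\Bigr),
\]
which tends to $0$ as $L\to\infty$. Otherwise, $u'$ first reaches $L'$ between $t(x)$ and $t(x+B_0)$. Therefore
\begin{equation}\label{shift}
\E_0F_{t_0}\ge\E_0\min_{t(x)\le t\le t(x+B_0)}F_t-\eta_{r,n}(L),\qquad 0\le x\le I_0n .
\end{equation}

It remains to average over $x$. Let $J:=n/w$ and $\mu_j:=\max_{t\le t_j}u_t-L'$. If $\mu_j<x\le\mu_{j+1}-B_0$, the minimum in \eqref{shift} is at least $F^{(j)}:=\min_{t_j<s\le t_{j+2}}f_s$. So its integral over $[0,I_0n]$ is at least
\[
\sum_{j<J}(\mu_{j+1}-\mu_j-B_0)F^{(j)}-(\mu_J-I_0n)^+ .
\]
By \eqref{draw}, $\E_0[\max_{t\le t_j}u_t-u_{t_j}]\le1$, and hence $\E_0|\mu_{j+1}-\mu_j-I_0w|\le C\sqrt w$. Lorden's inequality gives $\E_0\mu_0\le C$. It follows that
\[
\E_0F_{t_0}\ge\frac1J\sum_{j<J}\E_0F^{(j)}-\frac C{\sqrt w}-\eta_{r,n}(L).
\]
Finally, $F^{(j)}\ge\min_{(t-3w)^+\le s\le t}f_s$ for each $t\in(t_{j+2},t_{j+3}]$, and $t_2=\vartheta$. Together with \eqref{local}, this proves the lemma.
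\end{proof}

\begin{proof}[Proof of Lemma \ref{delay}]
Fix $\tau$ and write $\E$ for $\E_\tau[\,\cdot\,|\cF_\tau]$. All bounds below are uniform in $\tau$ and in the history. For $t\ge\tau$ define
\begin{align*}
q^k_t&:=\max_{\tau\le s\le t}\sum_{s<i\le t}(x^k_i-h_k),\\
\Gamma^k_t&:=\max\bigl\{u^k_\rho-u^k_\tau+\beta(\rho-\tau):\ \rho=\rho^k_s\vee\tau,\ \tau\le s\le t\bigr\},\\
V_t&:=u_t-u_\tau-\sum_kq^k_t,\qquad Y_t:=V_t-\sum_k(\Gamma^k_t+g^k_t+h_k).
\end{align*}
Both $q^k$ and $\Gamma^k$ are nonnegative, and $\Gamma^k$ is nondecreasing.

\smallskip\noindent\emph{Step 1: $\tilde y_t\ge Y_t$.}
We take $s=\tau$ in \eqref{rule} and show, for each sensor, that
\[
\tilde u_t-\beta|\rho_t-\tau|\ge u_t-u_\tau-q_t-\Gamma_t-g_t-h .
\]
If $\rho_t>\tau$, the minimum in \eqref{lower} is at least $u_t-u_{\rho_t}-q_t$, and the claim follows from the definition of $\Gamma_t$.

If $\rho_t\le\tau$, then $u_s-u_{\rho_t}\ge\beta(s-\rho_t)$ for all $s\in[\rho_t,t]$. For $s\le\tau$, the bracket in \eqref{lower} is therefore at least $\beta(\tau-\rho_t)+(I+h)(t-\tau)$. For $s\ge\tau$, it is at least $\beta(\tau-\rho_t)+u_s-u_\tau+(I+h)(t-s)$. Both expressions are at least $\beta(\tau-\rho_t)+u_t-u_\tau-q_t$, as required. In particular, whatever is unreported at time $\tau$ does no harm.

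Consequently $\tS\le T:=\inf\{t>\tau:Y_t\ge\tnu\}$.

\smallskip\noindent\emph{Step 2: $\E\Gamma^k_\infty\le C\log r$.}
An interval $(\tau,\rho_s]$ consists of steps taken from the sleeping state and of episodes that have ended. The first such episode may have begun before $\tau$. If an episode ends after $j$ post-change steps, the increment of $u^k$ over those steps is below $\beta j$. Its contribution to $\Gamma^k_\infty$ is then at most $2\beta j$. The mean of this bound is at most $2\beta\sum_jj\,\Pro_0(u^k_j<\beta j)$. The series converges by Chernoff's bound, because $\beta<I_0^k$ and $\E_0e^{-u_1^k}=1$.

By Lorden's inequality, the post-change part of a sleeping period has mean length at most $C\log r$. By Wald's identity, the sum of $(u^k_t-u^k_{t-1})^++\beta$ over it also has mean at most $C\log r$. By \eqref{forever}, the mean number of episodes and sleeping periods after $\tau$ is bounded. The claim follows.

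\smallskip\noindent\emph{Step 3: time spent near the threshold.}
Let $H:=\sum_k(I_0^k+h_k)$ and $G:=\sum_k((2B+3)\lambda_k+h_k)\le CH$. From $q^k_t=(q^k_{t-1}+x^k_t-h_k)^+$ we get
\[
\sum_k\min\{u^k_t-u^k_{t-1},\,I_0^k+h_k\}\le V_t-V_{t-1}\le H,
\]
and the left side has mean at least $I_0/2$. For $x\ge0$, let $T_x:=\inf\{t\ge\tau:Y_t\ge\tnu-x\}\le T$. Since $Y_t<\tnu$ for $\tau\le t<T$, we have $V_{T\wedge n}-V_{T_x\wedge n}\le x+H+G+\sum_k\Gamma^k_\infty$ for every $n>\tau$. Wald's identity and Step 2 give
\[
\E[T\wedge n-T_x\wedge n]\le2(x+CH)/I_0 .
\]
For $x=\tnu+G$ we have $T_x=\tau$, so $\E T<\infty$. For general $x$ we conclude that
\begin{equation}\label{visits}
\E\,\#\{t\in[\tau,T):Y_t\ge\tnu-x\}\le2(x+CH)/I_0 .
\end{equation}

\smallskip\noindent\emph{Step 4: $\E q^k_T\le C$.}
For $i\ge\tau$, put $S_{i,j}:=x^k_{i+1}+\dots+x^k_{i+j}$ and
\[
\zeta_i:=\min\{j\ge1:S_{i,j}\le h_kj\},\qquad \Xi_i:=\max_{0\le j<\zeta_i}S_{i,j}.
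\]
The pair $(\zeta_i,\Xi_i)$ is independent of $\cF_i$, and its law does not depend on $i$. Suppose that $q^k_T>0$, and let $i$ be the last zero of $q^k$ before $T$. Then $q^k_T\le\Xi_i$ and $T<i+\zeta_i$, so $Y_i\ge\tnu-H\zeta_i-G$. Summing over $i$ and using \eqref{visits}, we get
\[
\E q^k_T\le\sum_{i\ge\tau}\E\bigl[\Xi_i;\ i<T,\ Y_i\ge\tnu-H\zeta_i-G\bigr]\le C\,\frac H{I_0}\,\E[\Xi_\tau\zeta_\tau].
\]
If $\zeta_\tau=1$, then $\Xi_\tau=0$. Otherwise $h_k\zeta_\tau/2\le h_k(\zeta_\tau-1)<\Xi_\tau$. So Doob's inequality and Wald's second identity give
\[
\E[\Xi_\tau\zeta_\tau]\le2\E[\Xi_\tau^2]/h_k\le8\sigma_k^2\E[\zeta_\tau]/h_k .
\]
The mean of $\zeta_\tau$ is finite and decreases with $h_k$, and $H/I_0\le Ch_k$. This proves the claim.

\smallskip\noindent\emph{Step 5: conclusion.}
We have $V_T\le V_{T-1}+H$ and $Y_{T-1}<\tnu$. By Wald's identity and Steps 2 and 4,
\begin{equation}\label{main}
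I_0\E[T-\tau]=\E[u_T-u_\tau]\le\tnu+\sum_k\bigl(2h_k+\E g^k_{T-1}\bigr)+CK\log r .
\end{equation}
With \eqref{gap}, this proves the first assertion. Since $u_T-u_\tau\ge\tnu$, it also shows that $\E|u_T-u_\tau-\tnu|\le CK\sqrt r$.

Now fix $K\ge2$. Apply Lemma \ref{average} to the observations after $\tau$, with $L=\tnu$, the time $T-\tau$, $f_0=1$, and $f_t=1-g^k_{\tau+t-1}/((2B+3)\lambda_k)$ for $t\ge1$. The process $g^k$ is constant on each interval $[j\ell,(j+1)\ell)$. So its maximum over $[t-3w-1,t-1]$ equals $g^k_t$, except at the first $3w+1$ instants of such an interval. By \eqref{avgap},
\[
\E g^k_{T-1}\le(\kappa+5\eps)\lambda_k+C\sqrt r\,\Bigl[\frac rn+\frac w\ell+Kr^{-1/6}+\alpha(r)+\eta_{r,n}(\tnu)\Bigr].
\]
Insert this in \eqref{main}, and let $\tnu\to\infty$ and then $n\to\infty$. The upper limit of $\cJ[\tS]-\tnu$ is at most $(\kappa+7\eps)\sum_k\lambda_k+o(\sqrt r)$, which proves the second assertion.
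\end{proof}

\section{}\label{appE}

Here $K\ge2$ is fixed and constants may depend on it. We first compare the time between two messages of an arbitrary scheme with the Brownian problem \eqref{kappa}.

\begin{lemma}\label{cycle}
Fix a sensor $k$, an integer $N\ge2$ and $\eps>0$. For every sufficiently large $\Lambda$, the following holds for all large $r$, with $\phi(x):=\min\{x^+,\Lambda\sqrt r\}$. Let $\zeta$ be an $\{\cF^k_t\}$-stopping time with $1\le\zeta\le Nr$. Let $D_i:=u^k_i-d_i$, where the $d_i$ are real numbers such that $\E_0[e^{-D_i};\,\zeta>i]\le1$ for all $i$. Then
\begin{equation}\label{cyc}
\E_0\sum_{3w\le i<\zeta}\ \min_{i-3w\le j\le i}\phi(D_j)\ \ge\ \kappa\sigma_k(\E_0\zeta)^{3/2}-\eps r^{3/2}.
\end{equation}
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_k$. By Skorokhod's embedding theorem \cite{durrett}, we may take $u^k_i-I_0^ki=\sigma W(s_i)$, where $0=s_0\le s_1\le\cdots$ are stopping times whose increments are i.i.d.\ with mean one. We generate each observation from its log-likelihood ratio and an independent uniform variable. Then $s_\zeta$ is a randomized stopping time of $W$, and $\zeta$ is known at time $s_\zeta$. Also $D_i=\sigma(W(s_i)-d_i')$, where $d_i':=(d_i-I_0^ki)/\sigma$.

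Choose integers $m\ge3w$ with $m=o(r)$, and numbers $\omega\ge2\sigma^{-1}\log r$ with $\omega=o(\sqrt r)$, so that the following hold with probability tending to one:
\begin{itemize}
\item[(a)] $|s_i-i|\le m$ for all $i\le Nr$;
\item[(b)] $|W_s-W_{s'}|\le\omega$ whenever $s,s'\le(N+1)r$ and $|s-s'|\le4m$;
\item[(c)] $D_i\ge-2\log r$ for all $i<\zeta$.
\end{itemize}
This is possible for (a) by the law of large numbers, and for (b) by Brownian scaling and continuity. By Markov's inequality, (c) fails with probability at most $(Nr+1)/r^2$. Put $a:=\Lambda\sqrt r/(2\sigma)$. Let $E$ be the event that (a)--(c) hold and $|W|<a$ on $[0,(N+1)r]$. Uniformly in $\zeta$ and $\{d_i\}$,
\begin{equation}\label{bad}
\Pro(E^c)\le2\exp\Bigl(-\frac{\Lambda^2}{8\sigma^2(N+1)}\Bigr)+o(1).
\end{equation}

For $3w\le i<Nr$ and $s\in[i+m,i+m+1)$, define
\[
b(s):=\max\Bigl\{-a,\ \max_{i-3w\le j\le i}d_j'-2\omega\Bigr\},
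\]
and put $b(s):=-a$ elsewhere. Let $\zeta'$ be the smallest of $\max\{s_\zeta,\zeta+m\}$, $(N+1)r$ and $\inf\{s:W_s\notin[b(s),a]\}$. The pair $(\zeta',b)$ is admissible, and $\sigma(W_s-b(s))\le\Lambda\sqrt r$ for $s<\zeta'$.

Suppose that $E$ occurs. Let $3w\le i<\zeta$, $s\in[i+m,i+m+1)$ and $i-3w\le j\le i$. By (a), $|s-s_j|\le4m$. So (b) and (c) give
\[
W_s\ge d_j'-2\omega,\qquad \sigma(W_s-b(s))\le\phi(D_j)+3\sigma\omega .
\]
The first inequality shows that $\zeta'=\zeta+m$ on $E$. Hence $\E\zeta'\ge\E_0\zeta-Nr\,\Pro(E^c)$. By the second inequality and \eqref{kappa}, the left side of \eqref{cyc} is at least
\[
\kappa\sigma(\E\zeta')^{3/2}-3\sigma\omega Nr-\Lambda\sqrt r\,\bigl(2m+(N+1)r\,\Pro(E^c)\bigr).
\]
In view of \eqref{bad}, this gives \eqref{cyc} when first $\Lambda$ and then $r$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}(ii)]
Fix $N$ and $\eps$, and take a $\Lambda$ from Lemma \ref{cycle} that works for all $K$ sensors. Since $\kappa<1$, we need only consider those $\gamma$ for which the loss of $T_\gamma$ is at most $\sqrt r\sum_k\sigma_k$. Let $T$ be the truncation of $T_\gamma$ described in Appendix \ref{appA}, and take $L$ and $\Pro_*$ from Lemma \ref{prior}. Then $L\to\infty$ as $\gamma\to\infty$. By Lemma \ref{central} and \eqref{conc}, for large $\gamma$,
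\begin{equation}\label{setup}
\cJ_\gamma\le L+C,\qquad \E_*|u_T-u_\tau-L|\le C\sqrt r .
\end{equation}
Here and below, $C$ does not depend on the allowance $c$.

\smallskip\noindent\emph{Step 1: the loss exceeds the unreported evidence.}
We give the fusion center more information. Add a message from every sensor at each multiple of $n_0:=\lfloor Nr\rfloor$, including $0$. Let $\cG^k_t$ be generated by the last message time of sensor $k$ up to $t$ and by all its observations up to that message time. Then $\{T=t\}\in\cG_t:=\bigvee_k\cG^k_t$.

If $\rho$ and $\rho+\zeta$ are consecutive message times of sensor $k$, define
\[
D^k_{\rho+i}:=u^k_{\rho+i}-u^k_\rho-\log\frac{\Pro_0(\zeta>i\,|\,\cF^k_\rho)}{\Pro_\infty(\zeta>i\,|\,\cF^k_\rho)},\qquad 0\le i<\zeta .
\]
The subtracted term is the evidence conveyed by silence. A change of measure gives
\begin{equation}\label{silence}
\E_\infty[e^{D^k_t}\,|\,\cG^k_t]=1,\qquad
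\E_0[e^{-D^k_{\rho+i}};\,\zeta>i\,|\,\cF^k_\rho]\le1 .
\end{equation}
The sensors are independent and $e^{\phi(x)}\le1+e^x$. Hence $\E_\infty[\exp\sum_k\phi(D^k_t)\,|\,\cG_t]\le2^K$. Summing over the events $\{T=t\}$ gives $\E_\infty\exp\sum_k\phi(D^k_T)\le2^K$. By \eqref{var} and \eqref{setup},
\begin{equation}\label{deficit}
\cJ[T_\gamma]-\cJ_\gamma\ge\sum_k\E_*\phi(D^k_T)-C .
\end{equation}

\smallskip\noindent\emph{Step 2: passing to a time average.}
Fix $k$ and a multiple $n>2n_0$ of $w$. Given $\tau$ and $\cF_\tau$, apply Lemma \ref{average} to the later observations, with $f_t=\phi(D^k_{\tau+t})/(\Lambda\sqrt r)$. Let $\vartheta\ge\tau$ denote the stopping time of that lemma on the original time scale. Integrating over $\tau$ and $\cF_\tau$ and using \eqref{setup}, we obtain
\begin{equation}\label{timeav}
\E_*\phi(D^k_T)\ge\frac{\E_*\Sigma}n-\Lambda\sqrt r\,\bigl[Cr^{-1/6}+\alpha(r)+\eta_{r,n}(L)\bigr],
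\end{equation}
where $\Sigma:=\sum_{t=\vartheta+1}^{\vartheta+n}\min_{(t-3w)^+\le s\le t}\phi(D^k_s)$.

\smallskip\noindent\emph{Step 3: using the rate constraint.}
Consider the intervals $[\rho,\rho+\zeta)$ between messages of sensor $k$ for which $\vartheta<\rho\le\vartheta+n-n_0$. They are disjoint and lie in $(\vartheta,\vartheta+n]$. Their total length is at least $n-2n_0$. By \eqref{rate}, applied at $\vartheta$, their mean number is at most $n/r+c+n/n_0+1$.

Whether an interval is among them is known at time $\rho$. By \eqref{silence}, Lemma \ref{cycle} applies to each of them conditionally on $\cF_\rho$. Since $x^{3/2}\ge\frac32\sqrt r\,x-\frac12r^{3/2}$ for $x\ge0$, the conditional mean contribution of such an interval to $\Sigma$ is at least
\[
\tfrac32\kappa\sigma_k\sqrt r\;\E_0[\zeta\,|\,\cF_\rho]-\bigl(\tfrac12\kappa\sigma_k+\eps\bigr)r^{3/2}.
\]
Adding these contributions gives
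\[
\E_*\Sigma\ge\tfrac32\kappa\sigma_k\sqrt r\,(n-2n_0)-\bigl(\tfrac12\kappa\sigma_k+\eps\bigr)r^{3/2}\Bigl(\frac nr+\frac n{n_0}+c+1\Bigr).
\]
Insert this in \eqref{timeav}, and let $\gamma\to\infty$ and then $n\to\infty$. Since $r/n_0\le1/(N-1)$,
\[
\liminf_{\gamma\to\infty}\frac{\E_*\phi(D^k_T)}{\sqrt r}\ge\tfrac32\kappa\sigma_k-\bigl(\tfrac12\kappa\sigma_k+\eps\bigr)\frac N{N-1}-\Lambda\bigl[Cr^{-1/6}+\alpha(r)\bigr].
\]
The right side does not involve $c$. It exceeds $(\kappa-\eps'/2)\sigma_k$ if we first choose $N$ large and $\eps$ small, and then take $r$ large. Substituting in \eqref{deficit} completes the proof.
\end{proof}

\end{document}
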